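# Adaptive Clustering with Known Cluster Sizes: The Exact Error Exponent and the Price of Item Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ariu, Ok, Proutiere and Yun introduced a model in which items of varying hardness are clustered from noisy answers to binary questions. They bounded the error of adaptive algorithms from below by swapping two items. We determine how far this bound can be improved when the number of answers per item is superlogarithmic and the hardness values in each cluster fill an interval. The best error exponent of any algorithm that treats items symmetrically is the value of a minimum-cost flow game. It is attained by an algorithm that is told only the cluster sizes. We then find the worst case of this exponent over models with $K$ separated clusters of equal size and arbitrarily many questions. For equally hard items, the number of clusters costs at most a factor $O(\log^3K)$. If the signal strengths of the items vary by a factor $\Lambda>1$, the worst-case cost is $\exp((2+o(1))\sqrt{\log K\log\Lambda})$. The extremal models are built from symmetric matrices over finite fields. On them, the swap bound overestimates the exponent by this whole factor.

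## 1 Introduction

A crowdsourcing platform can sort images into categories by asking users simple yes/no questions. Some images are much harder to read than others, and a question that separates two categories may say nothing about a third. The platform should therefore choose both the items and the questions in light of earlier answers.

Ariu et al. [1] formalized this task. For uniform selection, they gave an algorithm whose error exponent is inversely proportional to the number of questions. For adaptive selection, they gave a heuristic algorithm and a problem-specific lower bound, obtained by exchanging two items from different clusters.

An exchange preserves the composition of the population. Their argument therefore applies even to a learner who knows everything except which item is which. This paper finds the exact limit for such a learner, and shows that the cluster sizes are all that is needed to reach it. The answer reveals a cost of item heterogeneity that no exchange of two items detects.

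### 1.1 Problem setting and feedback model

There are $n$ items, $K\ge2$ clusters and $L$ questions. Item $i$ lies in cluster $\sigma(i)$, and cluster $k$ has $n_k$ items. Each of $T$ users is shown $w$ distinct items and one question, chosen adaptively. We write $m=Tw/n$ for the average number of answers per item.

Answers are independent. The answer to question $\ell$ about item $i$ is positive with probability $q_{i\ell}$, where
$$q_i=q(\sigma(i),\theta_i),\qquad q(k,\theta)=\tfrac12(\mathbf 1+\theta r_k).$$
Here $r_k\in[-1,1]^L$ is the *profile* of cluster $k$, and $\theta_i\in(0,1]$ is the *strength* of item $i$. In the notation of [1], $r_k=2p_k-\mathbf 1$ and $\theta_i=2h_i-1$, so hard items have small strength.

The error rate $\varepsilon^\pi(n,T)$ of an algorithm $\pi$ is the expected fraction of misclassified items, after the best relabeling of the clusters.

**Assumptions.** We fix $K,L,w$ and the profiles, and let $n\to\infty$ with $m/\log n\to\infty$. The norm $\|\cdot\|$ is the $\ell_\infty$-norm.

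- **(A1)** The strengths in cluster $k$ lie in a fixed closed interval $J_k\subset(0,1]$, possibly a single point. We set $h_*=\min\bigcup_kJ_k$. Moreover, $\rho_*:=\min_{j\ne k}\min_{c\ge0}\|r_k-cr_j\|>0$.
- **(A2)** $\|r_k\|\le1-2\eta$ for all $k$ and some $\eta>0$.
- **(A3)** For each $k$, $n_k/n\to\alpha_k>0$, and the empirical law of the strengths in cluster $k$ converges weakly to a law $\nu_k$. These strengths form an $o(n^{-1/2})$-net of $J_k$.

The first two assumptions are those of [1]. The condition on strengths in (A3) holds when they are constant within clusters. It also holds almost surely when they are i.i.d. with a density bounded below on $J_k$. This covers the three synthetic models of [1].

**Symmetric algorithms.** An algorithm is *symmetric* if its error rate is unchanged when the items are permuted. Any algorithm becomes symmetric if it first shuffles the items. Symmetry is implicit in the proof of [1, Theorem 2], which identifies the budget of one swapped item with the original budget of the other.

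### 1.2 Main contributions

For $y\in\mathbb R_+^L$, let $I_y(q,q')=\sum_\ell y_\ell\,\mathrm{KL}(q_\ell,q'_\ell)$, where KL is the Bernoulli divergence. The bound of [1] reads $\varepsilon^\pi\ge\exp(-m\tilde{\mathcal D}^A(1+o(1)))$, with
$$\tilde{\mathcal D}^A=\max_y\,-\frac1m\log\Big(\frac1n\sum_ie^{-m\mathcal D^A(i,y)}\Big),\qquad 
\mathcal D^A(i,y)=\min_{i':\sigma(i')\ne\sigma(i)}\big\{I_{y_i}(q_i,q_{i'})+I_{y_{i'}}(q_{i'},q_i)\big\}.$$
The maximum is over $y\in\mathbb R_+^{n\times L}$ with total mass $n$. (The statement in [1] also has $y_{i\ell}\le1$. Adaptive algorithms need not obey this constraint, so we drop it. Theorem 2 below holds under either reading.)

**The flow divergence.** Give each arc $(j,k)$, $j\ne k$, a length $d_{jk}\ge0$. It is the evidence to be collected against an item of cluster $j$ that looks like a member of cluster $k$. Collecting this evidence costs
$$C_k(\theta,d)=\min\big\{\|y\|_1:\ y\in\mathbb R^L_+,\ I_y(q(k,\theta),q(j,\theta'))\ge d_{jk}\ \text{ for all } j\ne k,\ \theta'\in J_j\big\}$$
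for one item, and on average
$$\mathcal C(d)=\sum_k\alpha_k\int C_k(\theta,d)\,\nu_k(\mathrm d\theta).$$

An *imbalance* is a vector $b\in\mathbb Z^K$ with sum zero. It represents the apparent cluster sizes minus the true ones. Let $\mathcal F(b)$ be the set of *nonzero* arrays $f$ of nonnegative integers on the arcs such that $\sum_jf_{jk}-\sum_jf_{kj}=b_k$ for all $k$. These flows are the patterns of mistakes compatible with $b$. Define
$$\Phi_b(d)=\min_{f\in\mathcal F(b)}\sum_{j\neq k}f_{jk}d_{jk},\qquad V(b)=\max_{\mathcal C(d)\le1}\Phi_b(d),\qquad \mathcal D^F=\min_bV(b).\tag{1}$$

**Fundamental limits.** Every symmetric algorithm satisfies $\varepsilon^\pi\ge\exp(-m\mathcal D^F(1+o(1)))$ (Theorem 1). This is always at least as strong as the swap bound. Theorem 2 gives models with equal cluster sizes in which $\tilde{\mathcal D}^A$ stays bounded below while $\mathcal D^F$ decays faster than any negative power of $\log K$.

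**Algorithms.** Given only the cluster sizes, one algorithm attains $\mathcal D^F$ (Theorem 3, under a mild condition on ties between sizes). For equal sizes, its exponent has a lower bound that does not depend on $L$ (Theorem 4). The guarantee for uniform selection in [1, Theorem 3] is $h_*^2\rho_*^2/(200L)$.

Theorems 2 and 4 match. For every fixed $\Lambda>1$, as $K\to\infty$,
$$\inf\ \frac{\mathcal D^F}{\rho_*^2}=\exp\Big(-(2+o(1))\sqrt{\log K\,\log\Lambda}\Big),\tag{2}$$
where the infimum is over all models with $K$ clusters of equal size, any number of questions, and strengths in $[1/\Lambda,1]$.

## 2 Related work

The closest work is [1]. As Graf, Thuot and Verzelen [6] point out, its adaptive algorithm has no guarantee. They treat two homogeneous groups at fixed confidence, up to logarithmic factors. Other work on bandit clustering [15, 16, 17] also concerns homogeneous groups at fixed confidence. With a fixed budget, adaptive crowdsourcing [8] and sign identification [13] have been analyzed up to constant factors in the exponent. An exact exponent is known for nonadaptive crowdsourcing [5]. In several fixed-budget problems, no single algorithm is optimal on all instances [3]. We know of no earlier result of the form (1) or (2).

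Several of our tools have precedents.

- The cost $C_k$ is a version of Chernoff's design problem [2].
- Lower bounds over permutations of an instance appear in [14].
- Running an algorithm on a reference instance, and matching the resulting bound in batches, is used in [10].
- Spending many extra samples on rare doubtful cases is the idea of almost-fixed-length tests [12].
- The ordering in Theorem 4 is an analogue of recursive teaching, where halving gives a $\log_2K$ bound for binary vectors [4]. The disjointness step in Lemma 3 adapts an argument on witness sets from [11].

## 3 Information-theoretical limits

We repeatedly use
$$2(a-a')^2\le\mathrm{KL}(a,a')\le\frac{(a-a')^2}{a'(1-a')},\tag{3}$$
and the fact that KL is Lipschitz on $[\eta/2,1-\eta/2]^2$. By (A1), the segments $S_k=\{q(k,\theta):\theta\in J_k\}$ are at distance at least $h_*\rho_*/2$ from one another. The next lemma is proved in Appendix A.

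**Lemma 1.** *The functions $C_k$ are continuous, the set $\{d:\mathcal C(d)\le1\}$ is compact, and $\frac1n\sum_iC_{\sigma(i)}(\theta_i,d)\to\mathcal C(d)$ uniformly on bounded sets of $d$.*

The minimum defining $\Phi_0$ is attained by a simple cycle. For $b\ne0$, it is attained by a sum of $\|b\|_1/2$ simple paths. Hence only flows of total mass at most $s_b=K\max(1,\|b\|_1)$ matter, and $\Phi_b$ is continuous. Both $\Phi_b$ and $\mathcal C$ are nondecreasing and positively homogeneous. Taking $d$ constant gives $V(b)\ge\max(1,\|b\|_1/2)/\mathcal C(\mathbf 1)$. So the extrema in (1) are attained, and $\mathcal D^F>0$.

### 3.1 A problem-specific lower bound

**Theorem 1.** *Let $\mathcal M$ satisfy (A1)–(A3). Every symmetric algorithm $\pi$, even one that knows $\mathcal M$ up to a permutation of the items, satisfies*
$$\varepsilon^\pi(n,T)\ge\exp\big(-m\mathcal D^F(1+o(1))\big).$$

The proof follows two comments.

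**Comparison with the swap bound.** Let $d$ attain $V(0)$, and give each item the allocation attaining $C_{\sigma(i)}(\theta_i,d)$. By Lemma 1, the total mass is at most $n(1+o(1))$. Cycles of length two belong to $\mathcal F(0)$, so $\mathcal D^A(i,y)\ge V(0)$ for every $i$. Therefore $\mathcal D^F\le V(0)\le\tilde{\mathcal D}^A+o(1)$.

**Two clusters.** For $K=2$, put
$$H_k=\alpha_k\int\Big(\max_{\|y\|_1=1}\ \min_{q'\in S_{3-k}}I_y(q(k,\theta),q')\Big)^{-1}\nu_k(\mathrm d\theta).$$
Then $\mathcal C(d)=H_1d_{21}+H_2d_{12}$. Thus $V(0)=1/\min(H_1,H_2)$, while an excess of $t\geq 1$ items in cluster $k$ has value $t/H_k$. It follows that
$$\mathcal D^F=\frac1{\max(H_1,H_2)}.$$
A swap can be exposed by examining the cheaper cluster alone. The true limit is set by the more expensive one.

**Proof of Theorem 1.** Fix $b$ with $V(b)=\mathcal D^F$. We run $\pi$ on a model with the wrong cluster sizes, and then find many permutations of $\mathcal M$ that are close to that model.

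*Step 1. The reference model.* Form $\mathcal N$ from $\mathcal M$ by moving $\|b\|_1/2$ items, so that cluster $k$ has $n_k+b_k$ items. An item moved to cluster $k$ receives any strength in $J_k$. Every answer sequence has positive probability under $\mathcal M$, so $\pi$ is well defined under $\mathcal N$.

Let $my_{i\ell}$ be the expected number of answers to question $\ell$ about item $i$ under $\mathcal N$. Then $\sum_i\|y_i\|_1\le n$. Call $i$ *light* if $\|y_i\|_1\le\sqrt n$. All but at most $\sqrt n$ items are light.

For an item $i$ in cluster $k$ of $\mathcal N$, and $j\ne k$, let
$$e_{ij}=\min_{\theta\in J_j}I_{y_i}(q_i^{\mathcal N},q(j,\theta)).$$
Set $R=\lfloor\sqrt n\rfloor$. Let $d_{jk}$ be the $R$-th smallest value of $e_{ij}$ among the light items of cluster $k$.

A positive fraction of all items satisfy $\|y_i\|_1\ge d_{jk}/\log(1/\eta)$, so $d$ is bounded. Apart from $O(\sqrt n)$ exceptions, each $y_i$ is feasible in the definition of $C_{\sigma(i)}(\theta_i,d)$. Lemma 1 gives
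$$\mathcal C(d)\le1+o(1).\tag{4}$$
Hence some $f\in\mathcal F(b)$ of mass at most $s_b$ satisfies $\sum f_{jk}d_{jk}\le\mathcal D^F+o(1)$.

*Step 2. Restoring the sizes.* Choose greedily $R'=\lfloor R/s_b\rfloor$ disjoint sets of items. Each set $A$ consists of distinct light items, with $f_{jk}$ of them assigned to each arc $(j,k)$. An item assigned to $(j,k)$ must lie in cluster $k$ of $\mathcal N$ and satisfy $e_{ij}\le d_{jk}$. The choice is possible because each arc has at least $R$ candidates and at most $R$ items are used in total.

Given one such $A$, modify $\mathcal N$ by moving each item assigned to $(j,k)$ into cluster $j$, with the strength that attains $e_{ij}$. The cluster sizes are now $n_1,\dots,n_K$.

*Step 3. Restoring the strengths.* In each cluster, the list of strengths now differs from that of $\mathcal M$ in at most $2s_b$ entries. Its $t$-th smallest entry therefore lies between entries $t-2s_b$ and $t+2s_b$ of the sorted original list. Here an index out of range denotes the corresponding endpoint of $J_k$.

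Replace the $t$-th smallest entry by the $t$-th smallest original entry, for every $t$. By (A3), each strength changes by $o(n^{-1/2})$. The resulting model $\mathcal M_A$ is a permutation of $\mathcal M$.

By the chain rule, the divergence between the laws of the whole interaction is
$$\mathrm{KL}(\mathbb P_{\mathcal N},\mathbb P_{\mathcal M_A})=m\sum_iI_{y_i}(q_i^{\mathcal N},q_i^{\mathcal M_A}).$$
By (3), the items outside $A$ contribute $n\cdot o(1/n)=o(1)$ to the sum. An item of $A$ is light, so it contributes $e_{ij}+\sqrt n\cdot o(n^{-1/2})$. Thus, uniformly in $A$,
$$\mathrm{KL}(\mathbb P_{\mathcal N},\mathbb P_{\mathcal M_A})\le m(\mathcal D^F+o(1)).\tag{5}$$

*Step 4. Change of measure.* The labeling of $\mathcal M_A$ differs from that of $\mathcal N$ exactly on $A$. The sets $A$ are nonempty, disjoint and of bounded size, so the $R'$ models have distinct partitions. For at least one $A$, the event $E$ that the output is not the partition of $\mathcal M_A$ has $\mathbb P_{\mathcal N}(E)\ge1-1/R'$.

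Data processing, as in [7], gives
$$\mathrm{KL}(\mathbb P_{\mathcal N},\mathbb P_{\mathcal M_A})\ge\mathbb P_{\mathcal N}(E)\log\frac1{\mathbb P_{\mathcal M_A}(E)}-\log2 .$$
By (5), $\mathbb P_{\mathcal M_A}(E)\ge\exp(-m(\mathcal D^F+o(1)))$. By symmetry, $\varepsilon^\pi(n,T)\ge\mathbb P_{\mathcal M_A}(E)/n$. Since $\log n=o(m)$, the theorem follows. ∎

### 3.2 Models where heterogeneity is costly

**Theorem 2.** *Fix $\Lambda>1$. For every sufficiently large $K$, there is a model with $K$ clusters of equal size, $L=K$, $\eta=1/4$, $\rho_*\ge1/8$, and $\nu_k$ uniform on $J_k=[1/\Lambda,1]$, such that*
$$\tilde{\mathcal D}^A\ge\frac1{32\Lambda^2}\qquad\text{and}\qquad\mathcal D^F\le\exp\Big(-(2-o(1))\sqrt{\log K\log\Lambda}\Big).$$
*Here $o(1)$ refers to $K\to\infty$.*

In these models, a hard item of one cluster resembles easier items of many other clusters, and no question helps much against more than a few of them. The resemblance goes in one direction only, so swaps are easy to detect. A cycle of such mistakes does change the list of strengths in each cluster, but Step 3 above shows that this change cannot be seen.

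**The construction.** Choose positive integers $u,P$ such that $\gamma=2^{u/(2P)}<\Lambda$. Such numbers $\gamma$ come arbitrarily close to $\Lambda$. Put $Q=2^u=\gamma^{2P}$. For an integer $g\ge2$, let $N=Pg$. Both clusters and questions are indexed by
$$\mathcal V_g=\big\{(t,A):\ t\in\mathbb Z_N,\ A=(A_x)_{x\in\mathbb Z_P},\ A_x\text{ a symmetric }g\times g\text{ matrix over }\mathbb F_Q\big\}.$$

For $v\in\mathbb F_Q^g$, the map $\tau_v$ adds $vv^\top$ to $A_{t\bmod P}$ and then increases $t$ by one. It has no fixed points. Since the characteristic is two, $\tau_v^{2N}$ is the identity.

Consider a cluster $k=(t,A)$ and a question $\ell=(s,B)$. Their *age* is $a=(t-s)\bmod N\in\{0,\dots,N-1\}$. Say that $k$ *matches* $\ell$ if
$$\operatorname{rank}(A_x-B_x)\le\#\{0\le e<a:\ s+e\equiv x \pmod P\}\quad\text{for all }x\in\mathbb Z_P.\tag{6}$$
Set $r_{k\ell}=\frac12\gamma^{-a}$ if $k$ matches $\ell$, and $r_{k\ell}=0$ otherwise. The key property is proved in Appendix B.

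**Lemma 2.** *For all $k,\ell\in\mathcal V_g$ and uniformly random $v$,*
$$\mathbb E_v\big(r_{k\ell}-\gamma\, r_{\tau_v(k)\ell}\big)^2\le Q^{2-g}/4 .$$

**Proof of Theorem 2.** Take the largest $g$ with $|\mathcal V_g|\le K$. Use $\lfloor K/|\mathcal V_g|\rfloor$ copies of the construction on disjoint sets of questions. These copies contain at least half of the clusters. Give each remaining cluster one question of its own, with entry $1/2$. All other entries are zero.

*Step 1. Separation.* We have $r_{kk}=1/2$. For distinct $j,k$ in one copy, either both ages are zero and there is no match, or the two ages sum to $N$. So for all $j\neq k$,
$$r_{kj}r_{jk}\le\gamma^{-N}/4=Q^{-g/2}/4\le1/8.\tag{7}$$
Suppose that $\|r_k-cr_j\|<1/8$. Coordinate $k$ gives $cr_{jk}>3/8$, and coordinate $j$ gives $c<2r_{kj}+1/4$. Then $3/8<2r_{kj}r_{jk}+r_{jk}/4\le3/8$, a contradiction. Hence $\rho_*\ge1/8$.

*Step 2. The swap divergence.* Take $y_{i\ell}=1$ if $\ell=\sigma(i)$, and $y_{i\ell}=0$ otherwise. For large $g$, (7) shows that one of $r_{jk},r_{kj}$ is at most $1/(4\Lambda)$, say $r_{jk}$. On question $k$, the answer probabilities of an item of cluster $k$ and an item of cluster $j$ then differ by at least $1/(8\Lambda)$. By (3), $\mathcal D^A(i,y)\ge1/(32\Lambda^2)$ for all $i$.

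*Step 3. A short cycle.* Let $\phi>0$ be the $\nu_k$-mass of $[1/\Lambda,1/\gamma]$. For $\theta$ in this interval, $\gamma\theta$ is an admissible strength. All answer probabilities lie in $[1/2,3/4]$. By (3) and Lemma 2, for every cluster $k$ in a copy and every $y$,
$$\mathbb E_v\,I_y\big(q(k,\theta),q(\tau_v(k),\gamma\theta)\big)\le\|y\|_1\,Q^{2-g}/3 .$$
Consequently $C_k(\theta,d)\ge3Q^{g-2}\,\mathbb E_v\,d_{\tau_v(k)k}$.

Suppose that $\mathcal C(d)\le1$. Then the average of $d_{\tau_v(k)k}$, over $v$ and over the clusters in the copies, is at most $Q^{2-g}/\phi$. The same bound holds for the average along some orbit of some $\tau_v$. This orbit, traversed backwards, is a cycle with at most $2N$ arcs. Therefore
$$\mathcal D^F\le V(0)\le2NQ^{2-g}/\phi .$$

*Step 4. Counting.* We have $|\mathcal V_g|=NQ^{Pg(g+1)/2}$, so $\log K\sim\frac12Pg^2\log Q$. Since $\log\gamma=(\log Q)/(2P)$,
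$$g\log Q\sim2\sqrt{\log K\log\gamma}.$$
This proves the claim with $\gamma$ in place of $\Lambda$ in the exponent. Let $\gamma\uparrow\Lambda$ sufficiently slowly as $K$ grows. ∎

## 4 Algorithms

### 4.1 Attaining the flow divergence

The algorithm knows the cluster sizes, but not the profiles, the strengths or the intervals $J_k$. To attach the sizes to the clusters it discovers, it needs one more condition, which holds in particular for equal sizes.

- **(A4)** If $\alpha_j=\alpha_k$, then $n_j=n_k$.

Set
$$\beta=\big\lceil\min(n,m/\log n)^{1/20}\big\rceil^{-1},\qquad B=\beta^{-5},\qquad m'=(1-\sqrt\beta)\,m .$$
The algorithm keeps an estimate $\hat q_i$ for each item. To *audit* an item is to ask each question about it $\lceil m/\beta^3\rceil$ times and to overwrite $\hat q_i$ with the new frequencies.

**Algorithm 1.** *Input:* $T$ and $n_1,\dots,n_K$.

1. Shuffle the items. Ask each question $\lceil\beta m\rceil$ times about each item, and let $\hat q_i$ be the frequencies of positive answers.
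2. Call $\hat q_i$ *typical* if at least $\beta^{-4}$ estimates lie within $3\beta$ of it. Split the typical estimates into $K$ multisets $\hat S_1,\dots,\hat S_K$ by single linkage. Number them so that their sizes are ordered like $n_1,\dots,n_K$, and keep them fixed. Audit all items with atypical estimates. From now on, $\hat\sigma(i)$ is the index of the multiset nearest to the current $\hat q_i$.
3. Repeat the following for $B$ blocks.
   - Compute $b_k=|\hat\sigma^{-1}(k)|-n_k$.
   - Among $y\in[\beta^{1/4},\beta^{-1/4}]^{n\times L}$ of total mass at most $n$, maximize $\Phi_b(\hat d(y))$, where
   $$\hat d_{jk}(y)=\min\{I_{y_i}(\hat q_i,q):\ \hat\sigma(i)=k,\ q\in\hat S_j\}.$$
   - Ask question $\ell$ about item $i$ a further $\lceil m'y_{i\ell}/B\rceil$ times.
   - *Flag* each item whose frequencies in this block are more than $2\beta$ from $\hat q_i$. Audit the flagged items.
4. Output $\hat\sigma$.

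If a step is undefined, or more than $2\beta^{-9}$ audits are requested, the algorithm stops and returns an arbitrary partition.

**Theorem 3.** *Under (A1)–(A4), Algorithm 1 uses at most $T$ users for large $n$, and*
$$\varepsilon(n,T)\le\exp\big(-m\mathcal D^F(1-o(1))\big).$$

Together with Theorem 1, this shows that $\mathcal D^F$ is the optimal exponent among symmetric algorithms on each such model. Knowing the profiles and the full list of strengths would not improve it.

**Proof of Theorem 3.** Note that $\beta\to0$ and $\beta^{-20}=O(\min(n,m/\log n))$. Call $\hat q_i$ *accurate* if $\|\hat q_i-q_i\|\le\beta$.

*Step 1. Budget.* Suppose that one question must be asked $N_i$ times about each item $i$. Then $\max(\lceil\sum_iN_i/w\rceil,\max_iN_i)$ users suffice: deal the requests to them cyclically, item by item, and pad incomplete lists.

The blocks therefore use $(1-\sqrt\beta)T+O(nB+m\beta^{-1/4})$ users. The first phase uses $O(\beta T)$, and the audits use $O(m\beta^{-12})$. The total is at most $(1-\sqrt\beta+O(\beta))T\le T$.

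*Step 2. A good event.* Let $\mathcal G$ be the event that all of the following hold:

1. Fewer than $\beta^{-4}$ initial estimates are inaccurate.
2. Every audit returns an accurate estimate.
3. Fewer than $\beta^{-9}$ pairs (item $i$, block) have block frequencies more than $\beta$ from $q_i$.

Apply Hoeffding's inequality conditionally on the past, and take union bounds. This gives
$$\mathbb P(\mathcal G^c)\le\big(2Lne^{-2\beta^3m}\big)^{\beta^{-4}}+4L\beta^{-9}e^{-2m/\beta}+\big(2LnBe^{-\beta^8m}\big)^{\beta^{-9}}=e^{-\omega(m)}.$$

*Step 3. The estimated clusters.* Assume condition 1. By (A3) and $\beta^{-5}=O(n^{1/4})$, each $q_i$ is within $\beta$ of the true vectors of at least $2\beta^{-4}$ items of its cluster. At least $\beta^{-4}$ of these items have accurate estimates. So accurate estimates are typical. Conversely, a typical estimate is within $3\beta$ of an accurate one, and hence within $4\beta$ of some $S_k$.

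The accurate estimates of cluster $k$ form an $o(1)$-net of $S_k$, and the segments are separated by a constant. Single linkage therefore groups the typical estimates according to the nearby segment. The groups have sizes $n_k+o(n)$. By (A4), their numbering is correct after a relabeling of clusters of equal size.

As long as all audits have been accurate, the following hold:

- **(a)** Each point of $\hat S_k$ is within $4\beta$ of $S_k$, and each $\hat q_i$ is within $4\beta$ of $S_{\hat\sigma(i)}$.
- **(b)** Each $q_i$ is within $2\beta$ of $\hat S_{\sigma(i)}$.
- **(c)** Fewer than $\beta^{-4}$ estimates are inaccurate, and $\hat\sigma(i)=\sigma(i)$ whenever $\hat q_i$ is accurate.

On $\mathcal G$, each audit either repairs an inaccurate estimate or is caused by a pair counted in condition 3. So the algorithm does not stop early.

*Step 4. The value of a block.* Suppose that a block starts with (a)–(c) in force and imbalance $b$. Let $d$ attain $V(b)$.

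For each item, pick $\theta$ such that $q(\hat\sigma(i),\theta)\in S_{\hat\sigma(i)}$ is within $4\beta$ of $\hat q_i$. Take $\theta=\theta_i$ if the estimate is accurate. Let $y_i^*$ attain $C_{\hat\sigma(i)}(\theta,d)$. By Lemma 1 and (c), these vectors are bounded and have total mass at most $n(1+o(1))$, uniformly in $b$.

For a suitable deterministic $\xi=o(1)$, the allocation $y_i=(1-\xi)y_i^*+\beta^{1/4}\mathbf 1$ is therefore feasible. The added term raises each divergence between segments by $\Omega(\beta^{1/4})$. By (a), passing from the segments to the estimates loses only $O(\beta)$. So $\hat d(y)\ge(1-\xi)d$. The allocation actually chosen thus satisfies
$$\Phi_b(\hat d(y))\ge(1-\xi)V(b)\ge(1-\xi)\mathcal D^F.\tag{8}$$

*Step 5. Escaping detection.* In the same block, consider a misplaced item, with $\sigma(i)=j\ne k=\hat\sigma(i)$. By the Chernoff bound, it avoids being flagged with conditional probability at most
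$$\exp\Big(-\frac{m'}B\sum_\ell y_{i\ell}\min_{|x-\hat q_{i\ell}|\le2\beta}\mathrm{KL}(x,q_{i\ell})\Big).$$
By (b) and $y_{i\ell}\le\beta^{-1/4}$, the sum is at least $\hat d_{jk}(y)-O(\beta^{3/4})$. By (a) and $y_{i\ell}\ge\beta^{1/4}$, we have $\hat d_{jk}(y)=\Omega(\beta^{1/4})$. So the sum is at least $(1-O(\sqrt\beta))\hat d_{jk}(y)$.

Let $f_{jk}$ count the items with $\sigma(i)=j$ and $\hat\sigma(i)=k$. If any item is misplaced, then $f\in\mathcal F(b)$. By independence across items and (8), the conditional probability that no misplaced item is flagged is then at most
$$\exp\big(-(1-o(1))\,m\mathcal D^F/B\big).\tag{9}$$

*Step 6. Conclusion.* Suppose that $\mathcal G$ holds and the output is wrong. Then some item was misplaced throughout. Fewer than $\beta^{-4}=\beta B$ blocks flag a misplaced item, since each such flag repairs an inaccurate estimate. So the event bounded in (9) occurs in at least $(1-\beta)B$ blocks. A union bound over these sets of blocks gives
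$$\varepsilon(n,T)\le\mathbb P(\mathcal G^c)+2^B\exp\big(-(1-o(1))m\mathcal D^F\big).$$
Since $B=o(m)$, the theorem follows. ∎

### 4.2 A guarantee independent of the number of questions

**Theorem 4.** *Suppose that $\alpha_k=1/K$ and $J_k\subset[h_*,\Lambda h_*]$ for all $k$, where $\Lambda\ge1$. Then*
$$\mathcal D^F\ge\frac{h_*^2\rho_*^2}{2\Gamma},\qquad\text{where}\quad\Gamma=90\,\Lambda^2(2+\log_2K)^3\exp\big(2\sqrt{\log K\log\Lambda}\big).$$

For equally hard items we have $\Lambda=1$ and $\Gamma=O(\log^3K)$. For $\Lambda>1$, Theorems 2 and 4 give (2).

Write $|x|_y=(\sum_\ell y_\ell x_\ell^2)^{1/2}$. We use the Kiefer–Wolfowitz theorem [9] in the following form: for every subspace $W\subset\mathbb R^L$, there is $z\in\mathbb R_+^L$ with $\|z\|_1=\dim W$ and $|x|_z\ge\|x\|$ for all $x\in W$. Apply it to the span of the profiles of a set $U$ of clusters, and rescale. This gives a vector $z_U$ with
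$$\|z_U\|_1\le|U|/\rho_*^2,\qquad|r_k-cr_j|_{z_U}\ge1\quad\text{for distinct }j,k\in U\text{ and all }c\ge0.\tag{10}$$
The next lemma, proved in Appendix C, shows that at least one cluster of $U$ can be isolated at cost $\Gamma/\rho_*^2$, however large $U$ is.

**Lemma 3.** *For every nonempty $U\subset[K]$, there are $k\in U$ and $y\in\mathbb R_+^L$ with $\|y\|_1\le\Gamma/\rho_*^2$ such that $|r_k-cr_j|_y\ge1$ for all $j\in U\setminus\{k\}$ and $c\in[0,\Lambda]$.*

**Proof of Theorem 4.** By (3), for admissible strengths $\theta,\theta'$,
$$I_y(q(k,\theta),q(j,\theta'))\ge\tfrac12h_*^2\,|r_k-(\theta'/\theta)r_j|_y^2,\qquad\theta'/\theta\le\Lambda.\tag{11}$$

If $b\ne0$, pick $k$ with $b_k>0$. Give length one to the arcs entering $k$, and length zero to the others. Every flow in $\mathcal F(b)$ uses an arc entering $k$, so $\Phi_b(d)\ge1$. By (10) with $U=[K]$ and (11),
$$\mathcal C(d)\le\frac1K\cdot\frac{2K}{h_*^2\rho_*^2}.$$
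Hence $V(b)\ge h_*^2\rho_*^2/2$.

If $b=0$, order the clusters by repeatedly applying Lemma 3 and removing the isolated cluster. Set $d_{jk}=1$ when $j$ comes after $k$, and $d_{jk}=0$ otherwise. In any cycle, the arc entering the earliest cluster has length one, so $\Phi_0(d)\ge1$. By (11), $\mathcal C(d)\le2\Gamma/(h_*^2\rho_*^2)$. Hence $V(0)\ge h_*^2\rho_*^2/(2\Gamma)$. ∎

**The sizes must be known exactly.** For any algorithm, run Step 1 of the proof of Theorem 1 with $\mathcal N=\mathcal M$. By (4), some arc has length at most $1/\mathcal C(\mathbf 1)+o(1)$. Use this single arc as $f$, and omit the replacement of strengths. The rest of the proof gives a model that differs from $\mathcal M$ in one item and on which the exponent is at most $1/\mathcal C(\mathbf 1)$.

The loss can be polynomial in $K$. Following [11], take as profiles the $\pm\frac12$ incidence vectors of the single points and of the lines of a projective plane. Let the sizes be equal and all strengths be $1/2$. Then $\rho_*=1/2$. Each question separates a point from at most one of the $\Theta(\sqrt K)$ lines through it, so $1/\mathcal C(\mathbf 1)=O(K^{-1/2})$. In contrast, Theorem 4 gives $\mathcal D^F=\Omega(\log^{-3}K)$.

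## 5 Conclusion

The swap argument of [1] becomes exact after three changes. The reference model may have the wrong cluster sizes, mistakes may form an arbitrary flow, and strengths may slide within each cluster. The resulting exponent is attained from the cluster sizes alone. Its worst case shows that any fixed amount of heterogeneity raises the cost of having $K$ clusters from polylogarithmic to $\exp(\Theta(\sqrt{\log K}))$, with the constant given in (2).

Our results require $T=\omega(n\log n)$. When $T=\Theta(n\log n)$, the number of ways to place the mistakes contributes to the exponent, and we have not determined the optimum in that regime.

## Appendix A. Proof of Lemma 1

By (3) and the separation of the segments, adding $\xi$ to every coordinate of $y$ raises the left side of each constraint defining $C_k$ by at least $\xi h_*^2\rho_*^2/2$. Also, $\mathrm{KL}\le\log(1/\eta)$ on the segments. Hence
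$$\frac{\max_jd_{jk}}{\log(1/\eta)}\le C_k(\theta,d)\le\frac{2L\max_jd_{jk}}{h_*^2\rho_*^2}.$$

For bounded $d$, the optimal $y$ is therefore bounded. Changing $(\theta,d)$ by $\delta$ violates the constraints by $O(\delta)$, and adding $O(\delta)\mathbf 1$ to $y$ repairs them. So $C_k$ is Lipschitz on bounded sets. It follows that $\{\mathcal C\le1\}$ is closed, and the lower bound above shows that it is bounded.

Weak convergence in (A3) gives convergence of the averages for each $d$. The common Lipschitz bound makes the convergence uniform on bounded sets. ∎

## Appendix B. Proof of Lemma 2

Let $M$ be symmetric, and let $v$ lie outside its column space. Then $(M+vv^\top)z=0$ forces $v^\top z=0$ and $Mz=0$. The column space of $M$ equals $(\ker M)^\perp$, so $\ker M\cap v^\perp$ has codimension one in $\ker M$. Hence
$$\operatorname{rank}(M+vv^\top)=\operatorname{rank}M+1.\tag{12}$$

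Let $k=(t,A)$ and $\ell=(s,B)$ have age $a$.

*Case $a\le N-2$.* The age of $\tau_v(k)$ and $\ell$ is $a+1$. In (6), only the condition for $x=t\bmod P$ changes. Its right side increases from $R=\lfloor a/P\rfloor$ to $R+1$, and $M=A_x-B_x$ becomes $M+vv^\top$.

If $k$ matches $\ell$, then so does $\tau_v(k)$, and $r_{k\ell}=\gamma r_{\tau_v(k)\ell}$. The difference is therefore nonzero only if $\tau_v(k)$ matches and $k$ does not. This requires
$$\operatorname{rank}(M+vv^\top)\le R+1\le\operatorname{rank}M.$$
Then $\operatorname{rank}M\le R+2$, and by (12), $v$ lies in the column space of $M$. This has probability at most $Q^{R+2-g}$. The squared difference is then $\gamma^{-2a}/4\le Q^{-R}/4$, which gives the claim.

*Case $a=N-1$.* Here $r_{k\ell}^2\le\gamma^2Q^{-g}/4$. The age of $\tau_v(k)$ and $\ell$ is zero, so they match only if $\tau_v(k)=\ell$. In characteristic two, $vv^\top$ determines $v$, so this has probability at most $Q^{-g}$.

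Both $r_{k\ell}$ and $\gamma r_{\tau_v(k)\ell}$ are nonnegative, so their squared difference is at most the sum of their squares. Its expectation is at most $\gamma^2Q^{-g}/2$. This is at most $Q^{2-g}/4$, because $\gamma^2\le Q$ and $Q\ge2$. ∎

## Appendix C. Proof of Lemma 3

Let $G$ be the least positive integer with $2^G\Lambda^{G(G+1)}>K$. By minimality, $G\le1+\log_2K$ and $(G-1)^2\log\Lambda\le\log K$. Hence
$$90(G+1)^3\Lambda^{2G}\le\Gamma.\tag{13}$$
Put $D_s=\lceil2\Lambda^{2s}\rceil\le3\Lambda^{2s}$ and $\mu=\Lambda(1+1/G)$. Then $D_1\cdots D_G>K$.

For $k\in U$ and $y\in\mathbb R_+^L$, define
$$\mathcal B(k,y)=\{j\in U:\ |r_k-cr_j|_y<1\text{ for some }c\ge0\},$$
$$\mathcal B'(k,y)=\{j\in U:\ |r_k-cr_j|_y<1/(G+1)\text{ for some }c\in[0,\Lambda]\}.$$
Both sets contain $k$.

Start with any $k\in U$ and $y=0$. At stage $s=1,2,\dots$, stop if $|\mathcal B'(k,y)|<D_s$. Otherwise choose $X\subset\mathcal B'(k,y)$ of size $D_s$, and put
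$$y'=\mu^2y+4z_X,$$
with $z_X$ as in (10). The sets $\mathcal B(j,y')$, $j\in X$, have two properties.

*They are pairwise disjoint.* Suppose that $|r_j-cr_x|_{y'}<1$ and $|r_{j'}-c'r_x|_{y'}<1$ for distinct $j,j'\in X$, with $c\le c'$. By (10), $|r_{j'}|_{y'}\ge2$, so $c'>0$. The triangle inequality gives $|r_j-(c/c')r_{j'}|_{y'}<2$, contradicting (10).

*They lie in $\mathcal B(k,y)$.* For $j\in X$, there is $c\in[0,\Lambda]$ with $|r_k-cr_j|_y<1/(G+1)$. If $|r_j-c'r_x|_{y'}<1$, then $|r_j-c'r_x|_y<1/\mu$. Therefore
$$|r_k-cc'r_x|_y<\frac1{G+1}+\frac\Lambda\mu=1.$$

It follows that some $j\in X$ has $|\mathcal B(j,y')|\le|\mathcal B(k,y)|/D_s$. Replace $(k,y)$ by $(j,y')$ and continue.

The sets $\mathcal B$ are nonempty and $D_1\cdots D_G>K$, so the process stops at some stage $s\le G$. At that point, since $(1+1/G)^{2G}\le e^2$,
$$\rho_*^2\|y\|_1\le\sum_{t<s}4D_t\,\mu^{2(s-1-t)}\le12e^2G\Lambda^{2G}.$$

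Return $k$ and the vector $(G+1)^2y+z_{\mathcal B'(k,y)}$. Its first term gives the required inequality for $j\notin\mathcal B'(k,y)$. Its second term gives it for the remaining $j\ne k$. By (13), its total mass is at most
$$\frac{\big(12e^2G(G+1)^2+3\big)\Lambda^{2G}}{\rho_*^2}\le\frac{90(G+1)^3\Lambda^{2G}}{\rho_*^2}\le\frac{\Gamma}{\rho_*^2}.\qquad∎$$
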